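# Exact Size Exponents for Datalog under Simple Polynomial Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattebert, Jiang, Koch, Pichler, and Wang bound the IDB relations of a datalog program in terms of EDB cardinalities, and show that their adornments have minimal integral edge-cover width. We determine the true worst-case exponent, and we do so for richer statistics. Each EDB relation has a cardinality bound and any number of bounds on $\ell_p$-norms of simple degree sequences, that is, those conditioned on at most one attribute. Every bound has the form $N^b$ for a fixed rational $b>0$. We prove that the worst-case size of any IDB relation that is not always empty lies between $N^\omega/\operatorname{polylog}N$ and $O(N^\omega)$, where $\omega$ is obtained by running the program on one explicit database. For a fixed program and fixed statistics, $\omega$ can be approximated within $\varepsilon$ in time polynomial in $1/\varepsilon$. Conversely, every positive real that can be approximated this quickly occurs as an exponent. Comparing $\omega$ exactly with an integer is undecidable. If keys ($b=0$) are allowed, the worst-case exponent cannot even be approximated.

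## 1 Introduction

Query optimizers need to know how large an intermediate result can be. For conjunctive queries, the AGM bound gives a tight answer from cardinalities [7]. Later bounds also exploit keys [15], maximum degrees [5], and $\ell_p$-norms of degree sequences [4, 23]. When every degree is conditioned on at most one attribute, the resulting bound for joins is tight [3, 4] and is the optimum of a small linear program [17, 23]. Beyond such *simple* statistics it can fail to be tight, even for acyclic dependencies if projections are present [18].

Much less is known under recursion. Non-recursive envelopes of datalog predicates were studied by Chaudhuri [9] and by Chaudhuri and Kolaitis [10], and the AGM bound has been extended to conjunctive regular path queries [11]. The closest work is that of Fattebert et al. [14]. They adorn IDB predicates with finitely many conjunctive queries and derive size bounds from edge covers of these adornments. Their central theorem says that their algorithm attains the smallest *integral* edge-cover width among all equivalent EDB-bounded programs. Integral width can exceed the true exponent, as it does for the triangle query. Moreover, edge covers of either kind use no information about degrees.

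**Example 1.1.** The following program finds the pairs joined by a path inside the out-neighborhood of a single vertex:
$$
\begin{aligned}
R_1:&\quad p(c,x,y)\gets e(c,x),e(c,y),e(x,y),\\
R_2:&\quad p(c,x,y)\gets p(c,x,z),e(z,y),e(c,y),\\
R_3:&\quad q(x,y)\gets p(c,x,y).
\end{aligned}
$$
If $|e|\le N$, the edge-cover bound for $q$ is $O(N^2)$. If all out-degrees are also at most $N^b$, then $|q|\le N^{1+b}$: choose the edge $(c,x)$, and then choose $y$.

A natural general method would be to bound each conjunctive query obtained by inlining and take the supremum. The difficulty is that there are infinitely many such queries, and their union may be much larger than any one of them. Take transitive closure on graphs with $N$ edges and out-degree at most $1$. For each $m$, at most $N$ pairs are joined by a walk of length $m$. Yet the closure of a path has about $N^2/2$ pairs.

Our main result (Theorem 4.1) is that, for simple statistics, this failure cannot occur once every bound is a positive power of $N$. Suppose that all EDB relations have cardinality bounds and that $q$ is not always empty. Let $\omega$ be the supremum of the exponents of the inlinings of $q$. Then the worst-case size $W(N)$ of $q$ satisfies
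$$
N^\omega/\operatorname{polylog}N\ \le\ W(N)\ \le\ O(N^\omega).
$$
The proof uses random walks to map the entire input database homomorphically into one fixed *template* database. The error of this map does not depend on the depth of recursion.

This result strengthens the minimality theorem of [14] in two ways. In the setting of that paper, it shows that the *fractional* width is minimal and is the true exponent. Under degree statistics, it shows that the true exponent of a constant-free program is the infimum of the corresponding widths over all equivalent EDB-bounded programs.

That infimum need not be attained, because recursion produces exponents that no conjunctive query has. We show that the positive exponents are exactly the positive reals that can be approximated within $\varepsilon$ in time polynomial in $1/\varepsilon$. They include $\sqrt2$ and $\pi$.

The remaining sections proceed in this order:

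- Section 2 fixes notation, and Section 3 defines the template and $\omega$.
- Section 4 proves the upper and lower size bounds.
- Section 5 relates $\omega$ to the widths of EDB-bounded programs.
- Section 6 approximates $\omega$, characterizes its possible values, and proves the undecidability results. One longer proof is given in the appendix.

## 2 Preliminaries

Logarithms have base 2, and $x_+=\max(x,0)$.

**Datalog.** Let $\Pi$ be a safe positive datalog program with set of constants $C$. Its EDB predicates have arities between $1$ and $r$. We fix an IDB predicate $q$ of arity $k\ge1$, and write $q(D)$ for the relation derived from a database $D$. Derivations are finite proof trees, so $q(D)$ is also defined for infinite $D$.

Homomorphisms between databases are required to fix $C$. If $h:D\to D'$ is a homomorphism, then $h(q(D))\subseteq q(D')$.

An *expansion* of $q$ is a rule with only EDB body atoms, obtained by repeated inlining with most general unifiers. We have $q(D)=\bigcup_QQ(D)$, where $Q$ ranges over the expansions [2]. We assume throughout that $q$ has an expansion, since otherwise it is always empty.

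**EDB-bounded programs.** In an *EDB-bounded program* [14], each IDB predicate $q$ is split into finitely many copies $q_\rho$. The *adornment* $\rho$ is a safe rule with an EDB body such that $q_\rho(D)\subseteq\rho(D)$ for all finite $D$. Each atom of $q_\rho$ must be an instance of the head of $\rho$. The program is *equivalent* to $\Pi$ if every IDB relation of $\Pi$ is always the union of its copies.

**Statistics.** A *simple statistic* is a tuple $\sigma=(e,i,Y,p,b)$, where

- $e$ is an EDB predicate;
- $i$ is a position of $e$, or $i=0$;
- $Y$ is a non-empty set of positions of $e$;
- $p\ge1$ is rational or $\infty$, and $b$ is rational.

For a tuple $\bar u$ of $e$, put $u_0=\bot$, a fresh symbol. Define
$$
\deg_\sigma(x)=\bigl|\{\bar u|_Y: e(\bar u)\in D,\ u_i=x\}\bigr|.
$$
A finite database $D$ *satisfies $\sigma$ at scale $N$* if $\|\deg_\sigma\|_p\le N^b$. For $p=\infty$, this bounds a maximum degree. For $i=0$, it bounds the size of a projection, and it is a *cardinality bound* if $Y$ contains all positions.

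We fix a finite set $\Sigma$ of simple statistics. **We assume that $\Sigma$ has a cardinality bound for every EDB predicate and, except in Section 6.3, that every $b$ is positive.** Let $b_0$ be the smallest $b$ in $\Sigma$, and let $\beta$ be the maximum of $1$ and the largest $b$. The quantity of interest is
$$
W(N)=\max\{|q(D)|: D\text{ satisfies }\Sigma\text{ at scale }N\}.
$$

## 3 The Template Database

Think of the $k$ output columns as $k$ independent bit strings, and of each database value as holding a prefix of each string. A value is then described by a vector $u\in\mathbb R_{\ge0}^k$, where $u[t]$ is the length of its $t$-th prefix in units of $\log N$. We treat $\bot$ and all constants as having coordinates zero.

**Definition 3.1 (load and template).** For $\sigma=(e,i,Y,p,b)$ and a tuple $\bar u$ of vectors and constants, let
$$
\operatorname{load}_\sigma(\bar u)=\sum_{t=1}^k\Bigl(\frac{u_i[t]}p+\bigl(\max_{j\in Y}u_j[t]-u_i[t]\bigr)_+\Bigr).
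$$
The *template* $\mathbb T$ is the database over the disjoint union $\mathbb R_{\ge0}^k\sqcup C$ that contains $e(\bar u)$ exactly when $\operatorname{load}_\sigma(\bar u)\le b$ for every statistic $\sigma=(e,i,Y,p,b)$ in $\Sigma$.

**Definition 3.2 (exponent).** The *value* of a $k$-tuple $\bar v$ is $\operatorname{val}(\bar v)=\sum_tv_t[t]$. The *exponent* of $q$ is
$$
\omega=\sup\{\operatorname{val}(\bar v):\bar v\in q(\mathbb T)\}.
$$
For a single rule $Q$ with an EDB body, $\omega(Q)$ is defined in the same way.

Thus $\omega=\sup_Q\omega(Q)$ over the expansions of $q$. The load is the expression $h(U)/p+h(V\mid U)$ of [4], evaluated on prefixes. For a single rule, the optimization problem is essentially dual to the flow programs of [17, 23]. Our proofs do not rely on these connections.

**Example 3.3.** Consider Example 1.1 with $0<b\le1$. The template contains $e(u,v)$ when $\sum_t\max(u[t],v[t])\le1$ and $\sum_t(v[t]-u[t])_+\le b$. Apply $R_1,R_2,R_3$ once each, along the path $x,z,y$, with
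$$
c=z=(1-b,0),\qquad x=(1,0),\qquad y=(1-b,b).
$$
This derives a tuple of value $1+b$.

**Lemma 3.4.**

1. Loads are convex and positively homogeneous.
2. For $\Delta\ge0$, replacing every coordinate $x$ by $(x-\Delta)_+$ increases no load.
3. Rounding every coordinate down to a multiple of $\eta$ increases a load by at most $k\eta$.
4. All coordinates in facts of $\mathbb T$ are at most $\beta$. Hence $0\le\omega\le k\beta$.
5. For a single rule $Q$, the supremum $\omega(Q)$ is attained and rational.

*Proof.* Item 1 follows from the formula. The map in item 2 is non-decreasing and 1-Lipschitz, and it increases no coordinate. In item 3, the first term of each summand does not grow, and the second grows by at most $\eta$. Item 4 follows from the cardinality bounds and safety, together with the fact that the all-zero assignment satisfies every expansion. For item 5, a variable mapped to a constant can be mapped to the zero vector instead. So $\omega(Q)$ is the optimum of a feasible, bounded linear program with rational coefficients. ∎

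## 4 Tight Exponents for the Sizes of IDB Relations

We can now state the main theorem.

**Theorem 4.1.** *Let $\Sigma$ be a finite set of simple statistics with positive exponents and a cardinality bound for every EDB predicate. Let $q$ be an IDB predicate that is not always empty, and put $\Delta=\log(|\Sigma|+|C|)+k\log(3r+1)$. Then:*

1. *$W(N)\le3^k\,2^{\Delta(k+2\omega/b_0)}\,N^\omega$ for all $N\ge1$.*
2. *$W(N)=\Omega\bigl(N^\omega/(\log N)^{kr\omega/b_0}\bigr)$.*
3. *If some expansion $Q$ has $\omega(Q)=\omega$, then $W(N)=\Theta(N^\omega)$.*

Since $\omega\le k\beta$, the coefficient in item 1 is bounded independently of the number and length of the rules.

### 4.1 Assigning Vectors to a Database

For the upper bound, we need a homomorphism into $\mathbb T$ that sends some answer $\bar a$ to a tuple of large value. Informally, coordinate $t$ of an element $v$ should measure how much $v$ reveals about $a_t$ once $a_1,\dots,a_{t-1}$ are known. The next lemma is modeled on the chain rule for Kolmogorov complexity (see [16]). Using random walks in place of programs makes the error independent of the database size.

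**Lemma 4.2.** *Let $A$ be a finite set and $\emptyset\ne S\subseteq A^k$. Consider a finite family of arcs $\xi$, each with a source $s_\xi\in A\cup\{\bot\}$, a non-empty target set $T_\xi\subseteq A$ of size at most $r$, and a weight $w(\xi)>0$. Suppose that the arcs leaving any one source have total weight at most $1$.*

*Then there are $\bar a\in S$ and $\phi:A\cup\{\bot\}\to\mathbb R_{\ge0}^k$ with $\phi(\bot)=0$ such that*
$$
\sum_t\phi(a_t)[t]\ \ge\ \log|S|-k\log3 \tag{1}
$$
*and, for every arc $\xi$,*
$$
\sum_t\Bigl(\max_{y\in T_\xi}\phi(y)[t]-\phi(s_\xi)[t]\Bigr)_+\ \le\ \log\frac1{w(\xi)}+k\log(3r+1). \tag{2}
$$

*Proof.* Call a positive weighting of the arcs *admissible* if the total weight leaving each source is at most $1$.

*The walk.* Given an admissible $w$, a walk at $s$ takes one of three actions, each with probability $1/3$:

- It stops and outputs $s$. If $s=\bot$, it outputs nothing.
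- It stops and outputs a uniformly random element of $A$.
- It selects each pair $(\xi,y)$ with $s_\xi=s$ and $y\in T_\xi$ with probability $w(\xi)/r$, and continues from $y$. With the remaining probability, it stops without output.

Let $m_w(a\mid s)$ be the probability that the walk started at $s$ outputs $a$. Then $m_w(a\mid s)>0$, $m_w(a\mid a)\ge1/3$, and $\sum_am_w(a\mid s)\le1$. Put
$$
\varrho_{w,a}(\xi)=\frac{\max_{y\in T_\xi}m_w(a\mid y)}{m_w(a\mid s_\xi)}.
$$
Conditioning on the first step gives
$$
m_w(a\mid s)\ge\frac1{3r}\sum_{\xi:s_\xi=s}w(\xi)\sum_{y\in T_\xi}m_w(a\mid y).
$$
Therefore $\sum_{\xi:s_\xi=s}w(\xi)\varrho_{w,a}(\xi)\le3r$. It follows that the updated weighting
$$
w^a(\xi)=\frac{w(\xi)\max\{1,\varrho_{w,a}(\xi)\}}{3r+1}
$$
is admissible for every $a\in A$.

*The tuple.* For $\bar a\in A^k$, let $w_1=w$ and $w_{t+1}=(w_t)^{a_t}$. Define
$$
\mu(\bar a)=\prod_{t=1}^km_{w_t}(a_t\mid\bot).
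$$
The weighting $w_t$ depends only on $a_1,\dots,a_{t-1}$. Summing over $a_k$, then over $a_{k-1}$, and so on, gives $\sum_{\bar a}\mu(\bar a)\le1$. We can therefore fix $\bar a\in S$ with $\mu(\bar a)\le1/|S|$.

*The vectors.* Set
$$
\phi(v)[t]=\Bigl(\log\frac{m_{w_t}(a_t\mid v)}{m_{w_t}(a_t\mid\bot)}\Bigr)_+.
$$
Then $\phi(\bot)=0$. Since $m_{w_t}(a_t\mid a_t)\ge1/3$, the left side of (1) is at least $-\log\mu(\bar a)-k\log3$. This proves (1).

The map $x\mapsto x_+$ is non-decreasing and 1-Lipschitz. So the $t$-th summand in (2) is at most $\log\max\{1,\varrho_{w_t,a_t}(\xi)\}$. Finally, admissibility gives
$$
1\ \ge\ w_{k+1}(\xi)=\frac{w(\xi)}{(3r+1)^k}\prod_{t=1}^k\max\{1,\varrho_{w_t,a_t}(\xi)\}.
$$
Taking logarithms proves (2). ∎

### 4.2 The Upper Bound

*Proof of Theorem 4.1(1).* Let $D$ satisfy $\Sigma$ at scale $N$, with $q(D)\ne\emptyset$. Put $n=\log N$ and $\kappa=|\Sigma|+|C|$. Let $A$ consist of $C$ and the values occurring in $D$. We create three kinds of arcs, where $\sigma=(e,i,Y,p,b)$ ranges over $\Sigma$:

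- For each $\sigma$, each $x$, and each tuple $\bar y$ counted by $\deg_\sigma(x)$, there is an arc from $x$ to the entries of $\bar y$. Its weight is $1/(\kappa\deg_\sigma(x))$.
- For each $\sigma$ with $i\ne0$ and $p<\infty$, and each $x$ of positive degree, there is an arc from $\bot$ to $\{x\}$. Its weight is $(\deg_\sigma(x)/N^b)^p/\kappa$.
- For each $c\in C$, there is an arc from $\bot$ to $\{c\}$ of weight $1/\kappa$.

Each statistic and each constant contributes at most $1/\kappa$ to the weight leaving any source. So Lemma 4.2 applies with $S=q(D)$. Let $\bar a$ and $\phi$ be as in the lemma.

Consider a fact $e(\bar u)\in D$ and a statistic $\sigma=(e,i,Y,p,b)$. Write $d=\deg_\sigma(u_i)$. Applying (2) to an arc of the first kind gives
$$
\sum_t\Bigl(\max_{j\in Y}\phi(u_j)[t]-\phi(u_i)[t]\Bigr)_+\le\log d+\Delta.
$$
If $i=0$ or $p=\infty$, the left side is the entire load, and $\log d\le bn$. Otherwise, an arc of the second kind gives
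$$
\sum_t\phi(u_i)[t]\le p(bn-\log d)+\Delta.
$$
In either case,
$$
\operatorname{load}_\sigma(\phi(\bar u))\le bn+2\Delta. \tag{3}
$$

The arcs of the third kind give $\phi(c)[t]\le\Delta$ for all $c\in C$. Replace every coordinate $x$ by $(x-\Delta)_+$. This makes $\phi$ zero on $C$, preserves (3), and lowers the left side of (1) by at most $k\Delta$.

Now let $\lambda=n+2\Delta/b_0$, so that $bn+2\Delta\le b\lambda$ for every statistic. By (3), the map that fixes $C$ and sends every other $v$ to $\phi(v)/\lambda$ is a homomorphism $D\to\mathbb T$. The image of $\bar a$ lies in $q(\mathbb T)$, so its value is at most $\omega$. Hence
$$
\log|q(D)|-k\log3-k\Delta\ \le\ \lambda\omega=\omega n+2\Delta\omega/b_0,
$$
which is the claimed bound. ∎

### 4.3 The Lower Bound

The instances below are of the *normal* kind used for joins in [4]. The additional point is that their overhead can be bounded independently of the proof tree.

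*Proof of Theorem 4.1(2) and (3).* Put
$$
n=\log N,\qquad M=\bigl((\beta n+1)^k+|C|\bigr)^r,\qquad \nu=n-\frac{k+\log M}{b_0},
$$
and take $N$ large enough that $\nu\ge0$. Fix $\bar v\in q(\mathbb T)$ and a finite $F\subseteq\mathbb T$ with $\bar v\in q(F)$.

For a $k$-tuple $\bar z$ of infinite bit strings, define a map $h_{\bar z}$ that fixes $C$. It sends a vector $u$ to the single database value consisting of the prefixes of $z_1,\dots,z_k$ of lengths $\lfloor\nu u[1]\rfloor,\dots,\lfloor\nu u[k]\rfloor$. For $f\in F$, let $D_f$ be the set of all facts $h_{\bar z}(f)$, and let $D=\bigcup_{f\in F}D_f$.

Every $h_{\bar z}$ is a homomorphism $F\to D$, so $h_{\bar z}(\bar v)\in q(D)$. The $t$-th entry of this answer determines the first $\lfloor\nu v_t[t]\rfloor$ bits of $z_t$. Thus
$$
|q(D)|\ge2^{\nu\operatorname{val}(\bar v)-k}. \tag{4}
$$

It remains to check the statistics. Let $f=e(\bar u)$ and $\sigma=(e,i,Y,p,b)$, and put $l_j[t]=\lfloor\nu u_j[t]\rfloor$. In $D_f$, position $i$ takes $2^{\sum_tl_i[t]}$ values. Each has degree $2^{\sum_t(\max_{j\in Y}l_j[t]-l_i[t])_+}$. By Lemma 3.4, the degree sequence of $D_f$ therefore has norm
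$$
2^{\operatorname{load}_\sigma(\bar l)}\le2^{\nu b+k}.
$$
The set $D_f$ is determined by $e$ and by the constant or length vector in each position. So each predicate has at most $M$ distinct sets $D_f$, however large $F$ is. Degrees are subadditive under unions. By the triangle inequality, $D$ satisfies
$$
\|\deg_\sigma\|_p\le M2^{\nu b+k}\le N^b.
$$

Since $\nu$ does not depend on $\bar v$, we can take the supremum in (4):
$$
W(N)\ge2^{-k}(2^kM)^{-\omega/b_0}N^\omega.
$$
This proves item 2. If some $\bar v$ has value $\omega$, fix it and $F$, and repeat the argument with the constant $M=|F|$. This proves item 3. ∎

Both proofs use only safety and preservation under homomorphisms. The theorem therefore holds for every query with these two properties, with $q(\mathbb T)$ read as the union of $q(F)$ over finite $F\subseteq\mathbb T$. We do not know whether the logarithmic loss in item 2 is ever necessary.

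## 5 Minimal Widths of EDB-Bounded Programs

We now return to the minimality theorem of [14].

**Definition 5.1 ($\Sigma$-width).** The *$\Sigma$-width* of $q$ in an EDB-bounded program is the maximum of $\omega(\rho)$ over the adornments $\rho$ of $q$.

**Theorem 5.2.** *Under the assumptions of Theorem 4.1, the following hold.*

1. *In every EDB-bounded program equivalent to $\Pi$, the $\Sigma$-width of $q$ is at least $\omega$.*
2. *Suppose $\Sigma$ only says that each EDB relation has at most $N$ tuples. Then $\Sigma$-width is fractional edge-cover width, the program produced by Algorithm 1 of [14] with $g_{\sf out}$ and $h_{\sf eq}$ gives $q$ width exactly $\omega$, and $W(N)=\Theta(N^\omega)$.*
3. *If $\Pi$ is constant-free, then for every $\varepsilon>0$ some equivalent EDB-bounded program gives $q$ a $\Sigma$-width of at most $\omega+\varepsilon$.*

*Proof.* *Item 1.* We have $q(D)\subseteq\bigcup_\rho\rho(D)$ for every finite $D$, and hence also for $\mathbb T$.

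*Item 2.* Consider an assignment that maps the body of a rule $Q$ into $\mathbb T$. Give each head variable $x$ the weight $\theta_x=\sum_tx[t]$, summed over the head positions $t$ that contain $x$. The weights in each atom sum to at most its load, which is at most $1$. Conversely, any non-negative weights with this property come from an assignment: put $\theta_x$ in the coordinate of the first head position of $x$, and put zero everywhere else. By linear programming duality, $\omega(Q)$ is the fractional edge cover number of the head variables.

The algorithm of [14] returns an equivalent EDB-bounded program [14, Section 3]. Each of its adornments has the form $g_{\sf out}(Q)$ for an instance $Q$ of an expansion [14, Appendix A.1]. The function $g_{\sf out}$ replaces non-head terms by wildcards and deletes dominated atoms. Neither operation changes the fractional edge cover number. Thus each adornment has exponent $\omega(Q)\le\omega$. By item 1, equality holds for one of them, so Theorem 4.1(3) applies.

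*Item 3.* We use two known facts.

- For all $v$ and $\delta>0$, there is $d$ with the following property. Every graph of treewidth at most $v$ has a random vertex set $Z$, containing each vertex with probability at most $\delta$, whose deletion always leaves treedepth at most $d$ [13].
- Over a fixed finite signature, finite structures of bounded treedepth fall into finitely many homomorphic equivalence classes [20, 22].

Let $Q$ be an expansion. Its Gaifman graph has treewidth at most the largest number $v$ of variables in a rule. Draw $Z$ as above, and remove the head variables from $Z$. Obtain $Q_Z$ by replacing every occurrence of a variable of $Z$ by a fresh wildcard. Then $Q_Z$ subsumes $Q$. Its treedepth is at most $d+k+r$, because the wildcards of an atom can be attached below its other variables.

Take an optimal assignment for $Q_Z$, and view it as an assignment for $Q$ that is zero on $Z$. An atom avoiding $Z$ meets its load bounds. Any other atom has loads at most $k\beta$, and a given atom meets $Z$ with probability at most $r\delta$. By convexity, the average assignment has loads at most
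$$
b+r\delta k\beta\le(1+\eta)b,\qquad\text{where }\eta=r\delta k\beta/b_0.
$$
Dividing it by $1+\eta$ shows that $\mathbb E[\omega(Q_Z)]\le(1+\eta)\omega$. Choose $\delta$ so that $\eta\omega\le\varepsilon$. Then some $Q_Z$ has exponent at most $\omega+\varepsilon$.

Apply the second fact, marking the head positions by unary predicates. It yields finitely many rules of exponent at most $\omega+\varepsilon$ that together subsume all expansions. Choose such a family for every IDB predicate.

For each rule of $\Pi$, adorn its IDB atoms with members of these families in all possible ways. Rename the adornments apart and unify each adorned atom with the head of its adornment. Then add the body of the head's adornment to the rule. The resulting program is EDB-bounded and derives only adorned copies of facts of $\Pi$. Every fact of $\Pi$ satisfies some member of its family, so induction on proof trees shows that it is derived with some adornment. ∎

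## 6 Computing the Exponent

### 6.1 Approximation on a Finite Template

To estimate $\omega$, we run the unmodified program on a finite part of the template. Let $\mathbb T_g$ be the restriction of $\mathbb T$ to $C$ and to the vectors whose coordinates are multiples of $1/g$ in $[0,\beta]$. Let $\omega_g$ be the largest value of a tuple in $q(\mathbb T_g)$.

**Theorem 6.1.** *Under the assumptions of Theorem 4.1, let $0<\varepsilon\le1$ and $g=\lceil k(1+k\beta/b_0)/\varepsilon\rceil$. Then*
$$
\omega-\varepsilon\le\omega_g\le\omega.
$$
*For fixed $\Pi$ and $\Sigma$, the number $\omega_g$ can be computed in time polynomial in $1/\varepsilon$.*

*Proof.* The upper bound follows from $\mathbb T_g\subseteq\mathbb T$. For the lower bound, put $\gamma=1-k/(gb_0)\ge0$. Multiply all coordinates by $\gamma$ and round them down to multiples of $1/g$. A load of at most $b$ becomes at most $\gamma b+k/g\le b$. This defines a homomorphism $\mathbb T\to\mathbb T_g$. It lowers the value of an answer by at most $(1-\gamma)k\beta+k/g\le\varepsilon$.

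The database $\mathbb T_g$ has at most $m=(\beta g+1)^k+|C|$ elements. If $v$ bounds the arities and the number of variables in a rule, then constructing $\mathbb T_g$ and evaluating $\Pi$ takes time $m^{O(v)}$ times a polynomial in the input length. ∎

The dependence on $\Pi$ cannot be polynomial. Deciding whether a datalog program with facts derives a ground atom $B$ is EXPTIME-complete [12]. Give each fact the body $e(x)$ for a new predicate $e$, and add the rules $q(x,x)\gets e(x)$ and $q(x,y)\gets e(x),e(y),B$. Under $|e|\le N$, the exponent is $2$ if $B$ is derived and $1$ otherwise.

### 6.2 The Possible Exponents

Theorem 6.1 turns out to be the only restriction on positive exponents. To prove this, we make the template carry out a computation with approximate arithmetic. Trading numerical precision for computational resources is an idea from the study of perturbed dynamical systems [6, 8].

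**Lemma 6.2.** *There is a fixed set $\Sigma_0$ of six simple statistics with positive integer exponents that has the following property. Let $\alpha\in[0,1]$. Suppose we are given an algorithm, with an explicit time bound $2^{O(n)}$, that computes integers $j_n\in[0,2^n]$ satisfying $|j_n2^{-n}-\alpha|\le2^{-n}$. Then we can construct a constant-free program with $\omega=16000+\alpha$ under $\Sigma_0$.*

The proof is in Appendix A. We have made no attempt to reduce the additive constant.

**Theorem 6.3.** *A real number $x>0$ is the exponent of a datalog predicate under simple statistics with positive rational exponents if and only if $x$ can be approximated within $\varepsilon$ in time polynomial in $1/\varepsilon$.*

*Proof.* Necessity is Theorem 6.1. For sufficiency, choose a rational $\lambda>0$ such that $\alpha=x/\lambda-16000$ lies in $[0,1]$. Approximating $\alpha$ within $2^{-n-1}$ and rounding gives suitable integers $j_n$ in time $2^{O(n)}$. Apply Lemma 6.2, and multiply every exponent in $\Sigma_0$ by $\lambda$. By homogeneity, the new exponent is $\lambda(16000+\alpha)=x$. ∎

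Every $\Sigma$-width is rational by Lemma 3.4(5). So the $\varepsilon$ in Theorem 5.2(3) cannot be removed: for some programs, every finite choice of adornments overestimates the worst-case size by a polynomial factor.

**Corollary 6.4.** *For simple statistics with positive exponents and rational $\theta$, deciding whether $W(N)=O(N^\theta)$ is co-r.e.-complete. Hardness holds already for the fixed statistics $\Sigma_0$ and $\theta=16000$.*

*Proof.* By Theorem 4.1, the property is equivalent to $\omega\le\theta$. It fails exactly when some $\omega_g$ exceeds $\theta$, which gives membership.

For hardness, take a Turing machine. Let $\alpha=2^{-\tau}$ if it halts after $\tau$ steps, and $\alpha=0$ if it never halts. Let $j_n=2^{n-\tau}$ if it halts after $\tau\le n$ steps, and $j_n=0$ otherwise. Lemma 6.2 gives a program with $\omega\le16000$ exactly when the machine never halts. ∎

### 6.3 Keys

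A maximum-degree statistic with $b=0$ can express a single-attribute key. The transitive closure example in Section 1 shows that the supremum over expansions then gives the wrong exponent. In fact, no other computable estimate works. The following result is related to the undecidability of implication of functional dependencies for datalog [1].

**Proposition 6.5.** *Suppose that all EDB relations are binary, have at most $N$ tuples, and have a single-attribute key. No algorithm distinguishes programs with $W(N)\le2N$ from programs with $W(N)=\Omega(N^2)$, even among linear, constant-free programs.*

*Proof.* We reduce from halting of two-counter machines started with empty counters [19]. The relations $L$ and $f$ are keyed on their first attribute, and $S$ is keyed on its second. Each machine state $i$ has a predicate $P_i(x,y,c,d)$. For the initial state, we use
$$
P_0(x,y,c,c)\gets L(c,x),L(\_,y).
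$$
A transition from $i$ to $j$ acting on the first counter becomes one of
$$
\begin{aligned}
\text{increment:}&\quad P_j(x,y,c',d)\gets P_i(x,y,c,d),S(c,c'),L(c',y),\\
\text{zero branch:}&\quad P_j(x,y,c,d)\gets P_i(x,y,c,d),L(c,x),\\
\text{decrement branch:}&\quad P_j(x,y,c',d)\gets P_i(x,y,c,d),L(c,y),S(c',c).
\end{aligned}
$$
The second counter is treated symmetrically. Finally, add
$$
q(x,y)\gets P_{\rm halt}(x,y,c,d),\qquad q(x',y')\gets q(x,y),f(x,x'),f(y,y').
$$

Fix values $x\ne y$. Say that $c$ represents $0$ if $L(c,x)$ holds. Say that it represents $n+1$ if $L(c,y)$ holds and its $S$-predecessor represents $n$. The key of $L$ makes the two cases exclusive, and the key of $S$ makes the predecessor unique. By induction, every derived fact $P_i(x,y,c,d)$ represents a reachable configuration.

If the machine never halts, the first rule for $q$ thus produces only diagonal pairs. The key of $f$ preserves this property in the second rule, so $|q|\le2N$.

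If the machine halts, let $S$ be a fixed path long enough for its run. Let $L$ label the first vertex by $x$ and all other vertices by a different value $y$. Let $f$ consist of disjoint cycles through $x$ and $y$ of lengths $m$ and $m+1$, where $m=\lfloor(N-1)/2\rfloor$. These lengths are coprime, so $|q|\ge m(m+1)$. ∎

## A Omitted Details in Section 6

This appendix proves Lemma 6.2. The program has many output columns that can each contribute at most $1$ to the value. When they all contribute nearly $1$, the template simulates arithmetic accurately, and the simulation limits one further column to about $\alpha$. An inaccurate simulation loses at least as much in the first columns as it gains in the last.

### A.1 The Program

**Statistics.** The EDB predicates $G,E,F,Z$ have arities $3,4,8,3$. The set $\Sigma_0$ requires
$$
|\pi_1G|\le N,\quad |G|\le N^2,\quad |E|\le N^3,\quad |F|\le N^6,\quad |Z|\le N^2.
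$$
It also requires that each value in the first column of $G$ occurs with at most $N$ pairs in the other two columns.

**A discrete program.** Let $S_n$ be the structure on $\{0,\dots,2^n\}$ with the usual relations $\mathsf{Succ}$, $\mathsf{Min}$, and $\mathsf{Max}$. On such structures, datalog with negated EDB atoms expresses every polynomial-time query. The program is obtained effectively from a machine and its time bound ([21]; [2, Section 17.4]). The complements of these three relations and of equality are positively definable from the transitive closure of $\mathsf{Succ}$. We thus obtain a positive, constant-free program $P$ with a unary predicate $\mathsf{Out}$ such that $\mathsf{Out}(S_n)=\{j_n\}$ for every $n\ge0$.

**Numbers.** A bold symbol denotes a *number*, which is a 4-tuple of variables. Two numbers are distinguished:
$$
\mathbf 1=(x_1,\dots,x_4),\qquad\mathbf 0=(y_1,\dots,y_4).
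$$
We use two conventions in every rule except the rule for $q$. First, every IDB atom carries $\mathbf 1$ and $\mathbf 0$ as eight hidden arguments. Second, for every number $\mathbf u$ in the rule, including $\mathbf 0$ and $\mathbf 1$, the body contains the hidden atoms
$$
G(u_j,x_j,y_j)\quad(1\le j\le4),\qquad E(u_i,y_i,u_j,x_j)\quad(i\ne j).
$$
These atoms also make the rules safe. We write $\mathbf u+\mathbf v\preceq\mathbf w+\mathbf w'$ for the atom
$$
F(u_1,y_1,v_2,y_2,w_3,x_3,w'_4,x_4),
$$
and use $\doteq$ for the conjunction of both directions.

**Rules.** For each $\mathbf c\in\{\mathbf 0,\mathbf 1\}$, the following rules describe successor structures with step size $\mathbf h$:
$$
\begin{aligned}
&\mathsf{Grid}(\mathbf c,\mathbf 1).\qquad\mathsf{Min}(\mathbf 0,\mathbf h).\qquad\mathsf{Max}(\mathbf 1,\mathbf h).\\
&\mathsf{Grid}(\mathbf s',\mathbf h')\gets\mathsf{Grid}(\mathbf s,\mathbf h),\ \ \mathbf h'+\mathbf h'\doteq\mathbf h+\mathbf 0,\ \ \mathbf s'+\mathbf s'\doteq\mathbf s+\mathbf c.\\
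&\mathsf{Succ}(\mathbf s,\mathbf s',\mathbf h)\gets\mathsf{Grid}(\mathbf s,\mathbf h),\ \mathsf{Grid}(\mathbf s',\mathbf h),\ \ \mathbf s+\mathbf h\doteq\mathbf s'+\mathbf 0.
\end{aligned}
$$
Next, include the rules of $P$, replacing each variable by a number and appending the same argument $\mathbf h$ to every atom. Then add
$$
\begin{aligned}
&H(\mathbf g,\mathbf 0).\\
&H(\mathbf g,\mathbf h)\gets\mathsf{Out}(\mathbf u,\mathbf h),\ \ \mathbf g+\mathbf 0\preceq\mathbf u+\mathbf h,\ \ \mathbf h'+\mathbf h'\doteq\mathbf h+\mathbf 0,\ \ H(\mathbf g,\mathbf h').\\
&\mathsf{Gain}(z)\gets H(\mathbf g,\mathbf 1),\ Z(z,g_1,x_1).
\end{aligned}
$$
Finally, let $K=2000$. With the hidden arguments now written out, the output rule is
$$
q(\mathbf 1^{(1)},\mathbf 0^{(1)},\dots,\mathbf 1^{(K)},\mathbf 0^{(K)},z)\gets\bigwedge_{\ell=1}^K\mathsf{Gain}(z;\mathbf 1^{(\ell)},\mathbf 0^{(\ell)}).
$$

When discussing one conjunct over $\mathbb T$, we write $u_j^+$ and $u_j^-$ for the coordinates of the vector $u_j$ at the head positions of that conjunct's $x_j$ and $y_j$. We write $z^*$ for the last coordinate of $z$.

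### A.2 The Exponent Is at Least $8K+\alpha$

Fix $m\ge0$ and put $\gamma=1/(1+2^{-m})$. In each conjunct, represent a real $s\in[0,1]$ by the number with $u_j^+=\gamma s$ and $u_j^-=\gamma(1-s)$ for every $j$, and with all other coordinates zero. Assign to $\mathbf 0$ and $\mathbf 1$ the representations of $0$ and $1$.

The three loads of each $G$-atom are $\gamma$ for the projection, $\gamma$ for the degree, and $2\gamma$ for the cardinality. Each $E$-atom has load $3\gamma$. So all hidden atoms hold in $\mathbb T$. An $F$-atom on the representations of $u,v,w,w'$ has load $\gamma(6+u+v-w-w')$. It therefore holds whenever
$$
u+v\le w+w'+2^{-m}. \tag{5}
$$

By induction on $n$, we derive $\mathsf{Grid}(i2^{-n},2^{-n})$ for all $0\le i\le2^n$. We thus derive a copy of $S_n$, and then $\mathsf{Out}(j_n2^{-n},2^{-n})$.

We have $\alpha\le j_n2^{-n}+2^{-n}$. Starting from $H(\alpha,0)$, we can therefore derive $H(\alpha,2^{-n})$ for $n=m,m-1,\dots,0$. Only the first of these steps uses the slack in (5).

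Let $z^*=\gamma\alpha$, with all other coordinates of $z$ zero. The $Z$-atom then has load $\gamma(\alpha+1+(1-\alpha))\le2$. We obtain an answer of value $\gamma(8K+\alpha)$. Letting $m\to\infty$ gives $\omega\ge8K+\alpha$.

### A.3 The Exponent Is at Most $8K+\alpha$

Fix an answer in $q(\mathbb T)$ and one of the $K$ conjuncts. Its *deficit* is
$$
\varepsilon=\sum_{j=1}^4(2-x_j^+-y_j^-).
$$
We will prove that $\varepsilon\ge0$ and
$$
z^*\le\alpha+K\varepsilon. \tag{6}
$$
This suffices. If the deficits are $\varepsilon_1,\dots,\varepsilon_K$, the answer has value
$$
8K-\sum_\ell\varepsilon_\ell+z^*\ \le\ 8K-\sum_\ell\varepsilon_\ell+\alpha+K\min_\ell\varepsilon_\ell\ \le\ 8K+\alpha.
$$

**Arithmetic is approximately correct.** For every number in a proof tree of the conjunct, the projection bound on $G$ gives $u_j^++u_j^-\le1$. In particular, $x_j^+,y_j^-\le1$. Hence $\varepsilon\ge0$ and $x_j^+,y_j^-\ge1-\varepsilon$. The degree bound gives $(x_j^+-u_j^+)+(y_j^--u_j^-)\le1$, so
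$$
u_j^-\ge1-u_j^+-\varepsilon.
$$
Substituting these estimates into the cardinality bounds of $E$, $F$, and $Z$ gives
$$
\begin{aligned}
u_i^++y_i^-+u_j^-+x_j^+\le3&\ \Longrightarrow\ u_i^+\le u_j^++3\varepsilon,\\
u_1^++y_1^-+v_2^++y_2^-+w_3^-+x_3^++w_4'^{-}+x_4^+\le6&\ \Longrightarrow\ u_1^++v_2^+\le w_3^++w_4'^{+}+6\varepsilon,\\
z^*+g_1^-+x_1^+\le2&\ \Longrightarrow\ z^*\le g_1^++2\varepsilon.
\end{aligned}
$$
Put $\langle\mathbf u\rangle=u_1^+\in[0,1]$ and $\delta=15\varepsilon$. Then $\langle\mathbf 0\rangle\le\delta$ and $\langle\mathbf 1\rangle\ge1-\delta$. The first two implications show that every atom $\mathbf u+\mathbf v\preceq\mathbf w+\mathbf w'$ in the proof tree satisfies
$$
\langle\mathbf u\rangle+\langle\mathbf v\rangle\le\langle\mathbf w\rangle+\langle\mathbf w'\rangle+\delta. \tag{7}
$$

**Errors do not accumulate.** For every derived fact $\mathsf{Grid}(\mathbf s,\mathbf h)$, there are $n\ge0$ and $0\le i\le2^n$ such that
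$$
|\langle\mathbf h\rangle-2^{-n}|\le2\delta,\qquad|\langle\mathbf s\rangle-i2^{-n}|\le2\delta. \tag{8}
$$
This holds for the base rules. In the recursive rule, the old error is at most $2\delta$, the number $\mathbf 0$ or $\mathbf c$ contributes at most $\delta$, and (7) contributes at most $\delta$. Their sum is then halved, which proves (8) by induction.

The derivation of $H(\mathbf g,\mathbf 1)$ uses step sizes $\mathbf h_0=\mathbf 1,\mathbf h_1,\dots,\mathbf h_m=\mathbf 0$. The same calculation gives $|\langle\mathbf h_n\rangle-2^{-n}|\le2\delta$ for all $n\le m$. In particular, $2^{-m}\le3\delta$, so $\delta>0$.

**A sufficiently coarse level is simulated soundly.** We claim that
$$
\langle\mathbf g\rangle\le\alpha+103\delta. \tag{9}
$$
If $20\delta>1$, this follows from $\langle\mathbf g\rangle\le1$. Otherwise, choose $n\ge0$ with $20\delta\le2^{-n}<40\delta$. Then $n<m$. So the proof tree contains $\mathsf{Out}(\mathbf u,\mathbf h_n)$ and $\mathbf g+\mathbf 0\preceq\mathbf u+\mathbf h_n$ for some $\mathbf u$.

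Every other power of two differs from $2^{-n}$ by at least $10\delta$. Hence every fact $\mathsf{Grid}(\mathbf s,\mathbf h_n)$ satisfies (8) with this same $n$. Map each number $\mathbf s$ to an integer nearest to $2^n\langle\mathbf s\rangle$. This sends $\mathbf 0$ to $0$, sends $\mathbf 1$ to $2^n$, and recovers the index $i$ in (8).

Suppose $\mathsf{Succ}(\mathbf s,\mathbf s',\mathbf h_n)$ is derived, with indices $i$ and $i'$. By (7) and (8),
$$
|i+1-i'|\,2^{-n}\le8\delta<2^{-n},
$$
so $i'=i+1$. The rounding map thus sends the derived $\mathsf{Succ}$, $\mathsf{Min}$, and $\mathsf{Max}$ facts with last argument $\mathbf h_n$ to facts of $S_n$. Since $P$ is preserved under homomorphisms, $\mathbf u$ is mapped to $j_n$. Therefore $\langle\mathbf u\rangle\le\alpha+\frac32\,2^{-n}$, and (7) gives
$$
\langle\mathbf g\rangle\le\langle\mathbf u\rangle+\langle\mathbf h_n\rangle+\delta\le\alpha+\tfrac52\,2^{-n}+3\delta\le\alpha+103\delta.
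$$
This proves (9). Finally,
$$
z^*\le\langle\mathbf g\rangle+2\varepsilon\le\alpha+1547\varepsilon\le\alpha+K\varepsilon,
$$
which is (6). Together with Section A.2, this gives $\omega=8K+\alpha=16000+\alpha$ and proves Lemma 6.2. ∎
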